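# Sparse Covariance Estimation with Fewer Measurements than Non-Zero Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many quadratic measurements $a^T\Sigma a$ are needed to estimate, to within $\epsilon$, every entry of an $n\times n$ correlation matrix $\Sigma$ with $K$ non-zero off-diagonal entries. A general symmetric matrix requires about $K$ measurements. We show that positive semidefiniteness lowers this number to**
$$\min\{K,\ \sqrt{nK}/\epsilon,\ (n/\epsilon)^{4/3}\},$$
**up to polylogarithmic factors. The upper bound is attained by non-adaptive polynomial-time algorithms that make no assumption on the support or the rank. The lower bound holds for all randomized linear sketches. We also treat noisy measurements of a matrix whose entries lie in a $\delta$-separated alphabet. There, a peeling algorithm recovers $\Sigma$ exactly from $\mathcal O(n\delta^{-2}\log^2 n)$ measurements, however large $K$ is.**

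## I. Introduction

Averaging $(a^Tx)^2$ over a stream of samples $x\in\mathbb R^n$ estimates the quadratic form $a^T\Sigma a$ of their covariance matrix. Pedarsani, Lee and Ramchandran [1] used sparse-graph codes to recover $K$ randomly placed off-diagonal entries from $\Theta(K)$ such measurements, or $\Theta(K\log^2 n)$ noisy ones. They note that their scheme works for any symmetric matrix. This raises a question: *can the fact that $\Sigma$ is a covariance matrix bring the number of measurements below $K$?* For exact recovery of arbitrary real entries it cannot, since all small symmetric perturbations of the identity are positive semidefinite. To find the significant correlations, however, it suffices to estimate each one to within $\epsilon$. We determine the cost of this task for all $n$, $K$ and $\epsilon$, up to polylogarithmic factors.

We first compare with earlier work. Chen, Chi and Goldsmith [2] recover sparse matrices from $\mathcal O(K\log n)$ quadratic measurements, and rank-$r$ matrices stably from $\mathcal O(nr)$. Distributed sparsity is treated in [3], and simultaneous sparsity and low rank in [4]. The closest result is Pagh's form of CountSketch [5]. It recovers an arbitrary support from $\mathcal O(K\log n)$ rank-one measurements, and reaches entrywise error $\epsilon$ with $\mathcal O(\|\Sigma\|_F^2\epsilon^{-2}\log n)$. Applying it also to the residual left by [2] gives $\min\{K,n^{3/2}/\epsilon\}$ up to logarithms, which is the best bound we can derive from the literature. Our bound is polynomially smaller whenever $K$ is polynomially larger than $n/\epsilon^2$. For constant $\epsilon$ and $K=n^{3/2}$, it is $n^{5/4}$ instead of $n^{3/2}$. A correlation matrix can be described to accuracy $\epsilon$ with $\mathcal O(n\epsilon^{-2}\log n)$ bits [6], but that encoding is not linear in $\Sigma$, and our lower bound shows that linear ones cannot match it.

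Our algorithms use partial Cholesky factorization with random pivots (see [7]) and the known principle that conditioning on random coordinates decorrelates the others [8], [9]. Removing a low-rank part before sketching is also the idea of Hutch++ [10]. What is new is that we obtain the pivot rows cheaply, either from their sparsity or through sketches of decreasing width. The lower bound follows the usual plan of hiding one large entry in noise [11]. Fisher information was recently used against matrix sketches in [12]. Our main difficulty is that the noise must keep the matrix both sparse and positive semidefinite.

**Notation and Paper Organization.** We write $\mathrm{Id}$ for the identity, $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{nnz}$ for the number of non-zero entries, and $\odot$ for the entrywise product. We set $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2 n\rceil$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ exceeds an absolute constant.

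Sections II and III give the problem and the results. Sections IV and V treat the noiseless and noisy cases. Section VI proves the lower bound, with two lemmas deferred to the Appendix, and Section VII concludes.

## II. Problem Formulation

As in [1], the variances are known, and we scale them to one. For $1\le K\le\binom n2$, let $\mathcal C(n,K)$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal and at most $K$ non-zero entries above the diagonal.

A *scheme* draws vectors $a_1,\dots,a_m$ at random, without seeing $\Sigma$. Its decoder receives these vectors and the values $y_i=a_i^T\Sigma a_i$, and returns $\hat\Sigma$. For $0<\epsilon\le1/4$, the scheme is *$\epsilon$-accurate* if
$$\Pr\Big(\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\epsilon\Big)\ge 2/3\qquad\text{for every }\Sigma\in\mathcal C(n,K).$$
Entrywise medians of $\mathcal O(\log(1/\eta))$ independent runs reduce the failure probability to $\eta$. If all non-zero entries exceed $2\epsilon$ in magnitude, thresholding $\hat\Sigma$ recovers the support.

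A *linear scheme* may instead observe $\mathcal A(\Sigma)$ for any random linear map $\mathcal A$ into $\mathbb R^m$.

## III. Main Results

Define
$$\mu=\min\Big\{K,\ \frac{\sqrt{nK}}{\epsilon},\ \Big(\frac n\epsilon\Big)^{4/3}\Big\}.\tag{1}$$

*Theorem 1:* There is an $\epsilon$-accurate scheme with $m=\mathcal O(\mu\log n)$, measurement vectors in $\{0,\pm1,\pm2\}^n$, and a decoder that uses polynomially many arithmetic operations.

*Theorem 2:* Every $\epsilon$-accurate linear scheme has $m\ge\mu/(\log n)^{C}$.

*Theorem 3:* Let $\Sigma$ be a correlation matrix whose off-diagonal entries lie in a known set $\mathcal X$ with points at least $\delta\le1$ apart. Suppose that each measurement has independent additive $N(0,\sigma^2)$ noise. Then $\mathcal O((n+\sigma^2)\delta^{-2}\log^2n)$ non-adaptive measurements, with vectors in $\{0,\pm1,\pm2\}^n$, suffice to recover $\Sigma$ exactly with probability at least $2/3$. The decoding time is polynomial in $n$ and $m$.

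| Range of $K$ | up to $n/\epsilon^2$ | $n/\epsilon^2$ to $n^{5/3}\epsilon^{-2/3}$ | above $n^{5/3}\epsilon^{-2/3}$ |
|---|---|---|---|
| $\mu$ | $K$ | $\sqrt{nK}/\epsilon$ | $(n/\epsilon)^{4/3}$ |

TABLE I: The three regimes for $\epsilon\ge n^{-1/2}$. For smaller $\epsilon$, $\mu=K$.

**Remark** Randomness is essential in Theorem 1. Fix $K$ pairs and a design with $m\le K/2$. Its kernel, viewed in $\mathbb R^K$, contains a vector of norm at most one with a coordinate at least $1/2$. If $X$ is the corresponding symmetric matrix, then $\mathrm{Id}\pm X/\sqrt2$ lie in $\mathcal C(n,K)$, have equal measurements, and differ by more than $2\epsilon$ in one entry.

## IV. Noiseless Case

By polarization, two quadratic measurements give a bilinear form $u^T\Sigma v$. We therefore count bilinear forms with $u,v\in\{0,\pm1\}^n$. Our designs use two known tools.

The first is a real version of the sketch in [5]. Let $b$ be a power of two. Draw independent uniform maps $h,h':[n]\to\mathbb F_2^{\log_2b}$ and $\zeta,\zeta':[n]\to\{\pm1\}$. For $\omega\in\mathbb F_2^{\log_2b}$, put $u_\omega(i)=\zeta(i)(-1)^{\omega\cdot h(i)}$ and $v_\omega(j)=\zeta'(j)(-1)^{\omega\cdot h'(j)}$. Estimate the entries of a matrix $X$ by
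$$\tilde X_{ij}=\frac1b\sum_\omega u_\omega(i)v_\omega(j)\,u_\omega^TXv_\omega.\tag{2}$$

*Lemma 1 ([5]):* For fixed $X$, we have $\mathbb E(\tilde X_{ij}-X_{ij})^2\le\|X\|_F^2/b$ and $\Pr(\tilde X_{ij}\ne X_{ij})\le\mathrm{nnz}(X)/b$.

*Proof:* The error is the sum of $\zeta(i)\zeta'(j)\zeta(i')\zeta'(j')X_{i'j'}$ over the pairs $(i',j')\ne(i,j)$ with $h(i')+h'(j')=h(i)+h'(j)$. Each pair occurs with probability $1/b$, and the signs of distinct pairs are orthogonal. ∎

A *hashed sketch of width $b$* consists of $CL$ independent copies of (2), decoded by entrywise medians. Widths are always rounded up to a power of two. If each single estimate lies in its target interval with probability at least $3/4$, then all the medians do so with probability at least $1-1/(100n)$. We can restrict the sketch to prescribed rows by setting the other coordinates of $u_\omega$ to zero. By linearity, the decoder can subtract any matrix that it knows.

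The second tool is pivoting. Draw independent uniform *pivots* $j_1,j_2,\ldots\in[n]$, and let $I_t=\{j_1,\dots,j_t\}$. Set $R_0=\Sigma$ and
$$R_t=\Sigma-\Sigma_{\cdot I_t}\Sigma_{I_tI_t}^{+}\Sigma_{I_t\cdot},\tag{3}$$
where $+$ denotes the pseudoinverse. The rows of $\Sigma$ indexed by $I_t$ determine $\Sigma-R_t$.

*Lemma 2 (cf. [8], [9]):* The norms $\|R_t\|_F$ are non-increasing, and $\sum_{t\ge0}\mathbb E\|R_te_i\|^2\le n$ for every $i$.

*Proof:* View $\Sigma$ as a Gram matrix of unit vectors. Then $R_t$ is the Gram matrix of their components orthogonal to the pivot vectors. Hence $0\preceq R_{t+1}\preceq R_t$, which gives the first claim. Choosing $j$ as the next pivot decreases the $i$-th diagonal entry by $R_t(i,j)^2/R_t(j,j)\ge R_t(i,j)^2$, with $0/0=0$. The expected decrease is thus at least $\mathbb E\|R_te_i\|^2/n$, and the total decrease is at most one. ∎

**Example** Suppose that $\Sigma$ consists of all-ones blocks of size $d$, in unknown positions. One pivot row has $d$ non-zero entries, and through (3) it reveals all $d^2$ entries of its block.

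**Pivot Algorithm** Let $k=\lceil n^{3/2}/(\epsilon\sqrt K)\rceil$. Take two independent hashed sketches of width $160\sqrt{nK}/\epsilon$, the first restricted to the rows $I_k$. Recover these rows of $\Sigma-\mathrm{Id}$ from the first sketch, and compute $\Sigma-R_k$. Subtract this matrix from the second sketch, estimate $R_k$, and output the sum.

**Multilevel Algorithm** Let $r=2^\Lambda$ be the least power of two above $C(n/\epsilon)^{2/3}$. Set $t_0=0$, and draw $t_l$ uniformly from $\{2^{l-1},\dots,2^l-1\}$ for $l\in[\Lambda]$. Then $\Sigma=\sum_{l=1}^{\Lambda+1}D_l$, where
$$D_l=R_{t_{l-1}}-R_{t_l}\quad(l\le\Lambda),\qquad D_{\Lambda+1}=R_{t_\Lambda}.$$
For $l\in[\Lambda+1]$, let $s_l=\min\{n,\lceil r(r/2^l)^{3/4}\rceil\}$. If $s_l<n$, let $U_l,V_l$ be independent $n\times s_l$ matrices of random signs. Otherwise let both be $\sqrt n\,\mathrm{Id}$. Measure
$$\Sigma_{I_rI_r},\qquad U_{\Lambda+1}^T\Sigma V_{\Lambda+1},\qquad \Sigma_{I_{2^l}\cdot}U_l\ \text{ and }\ \Sigma_{I_{2^l}\cdot}V_l\quad(l\in[\Lambda+1]).$$
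By (3), these values determine every $U_l^TD_lV_l$. Form $\sum_ls_l^{-2}U_l(U_l^TD_lV_l)V_l^T$, and output the entrywise median of $CL$ independent runs.

### A. Analysis of the Pivot Algorithm

The rows $I_k$ of $\Sigma-\mathrm{Id}$ contain at most $2Kk/n\le4\sqrt{nK}/\epsilon$ non-zero entries in expectation. Lemma 2 gives $\mathbb E\|R_k\|_F^2\le n^2/k\le\epsilon\sqrt{nK}$. With probability at least $0.8$, neither quantity exceeds ten times its bound.

In that case, Lemma 1 shows that each single estimate in the first sketch is exact with probability at least $3/4$. Each single estimate of an entry of $R_k$ has mean squared error at most $\epsilon^2/16$. The algorithm is therefore $\epsilon$-accurate, and it uses $\mathcal O(L\sqrt{nK}/\epsilon)$ measurements.

### B. Analysis of the Multilevel Algorithm

Since $2^ls_l\le r^2(2^l/r)^{1/4}+2^l$, one run uses $\mathcal O(r^2)$ measurements. Lemma 2 gives $\mathbb E\|R_{t_l}e_i\|^2\le n/2^{l-1}$, and hence $\mathbb E\|D_le_i\|^2\le12n/2^l$ for all $i$ and $l$.

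Levels with $s_l=n$ contribute no error. At any other level, the error in entry $(i,j)$ is $x^TD_le_j+e_i^TD_lx'+x^TD_lx'$, where
$$x=(U_lU_l^T/s_l-\mathrm{Id})e_i,\qquad x'=(V_lV_l^T/s_l-\mathrm{Id})e_j.$$
These vectors are independent and centered, with covariances at most $\mathrm{Id}/s_l$. The mean squared error of the level is thus at most
$$\frac{12n}{2^l}\Big(\frac2{s_l}+\frac n{s_l^2}\Big)\le\frac{36n^2}{2^ls_l^2}\le\frac{36n^2}{r^3}\Big(\frac{2^l}r\Big)^{1/2}.\tag{4}$$
Given the pivots and the $t_l$, the errors of different levels are independent and centered. Summing (4) gives $\mathcal O(n^2/r^3)\le\epsilon^2/4$. By Chebyshev's inequality and the median step, the algorithm is $\epsilon$-accurate with $\mathcal O(L(n/\epsilon)^{4/3})$ measurements.

Finally, a hashed sketch of width $8K$ recovers $\Sigma-\mathrm{Id}$ exactly. Choosing the cheapest of the three designs proves Theorem 1.

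## V. Noisy Case

When the entries lie in a separated alphabet, we can predict new pivot rows by rounding, and pay only for the mistakes. The stages below resemble those of the forward algorithm in [1], and the count of mistakes resembles a perceptron bound.

**Peeling Algorithm** For $l=0,\dots,2L$, take an independent hashed sketch of width $640(n+\sigma^2)/\delta^2$, restricted to the rows $I_{2^l}$. At stage $l$, the decoder already knows the rows $I_t$, where $t=\lfloor2^{l-1}\rfloor$. It rounds the off-diagonal entries of $\Sigma-R_t$ to $\mathcal X$ and sets the diagonal to one. It peels this prediction from sketch $l$ and estimates the difference. It then adds the estimate to the prediction and rounds again to obtain the rows $I_{2^l}$.

### A. Analysis of the Peeling Algorithm

Let $Z_l$ count the mistakes in the rows $I_{2^l}$ when the prediction is formed from the true $\Sigma-R_t$. A mistake at $(i,j)$ requires $|R_t(i,j)|\ge\delta/2$. The rows $I_t$ of $R_t$ vanish, and the new pivots are independent of $R_t$. With $f_t=\mathbb E\|R_t\|_F^2$, Lemma 2 gives
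$$\sum_l\mathbb EZ_l\le\frac4{\delta^2n}\Big(f_0+\sum_{l\ge0}2^lf_{2^l}\Big)\le\frac8{\delta^2n}\sum_{t\ge0}f_t\le\frac{8n}{\delta^2}.$$
Thus, with probability at least $0.9$, every $Z_l$ is at most $80n/\delta^2$.

In that case, a noiseless single estimate is wrong with probability at most $1/8$. The noise adds to (2) a centered variable of variance $\sigma^2/(8b)$, whose magnitude reaches $\delta/2$ with probability at most $1/8$. By induction, all stages are correct except with probability $(2L+1)/(100n)$. There are at least $n^2$ pivots in total, so they cover $[n]$ except with probability $ne^{-n}$. This proves Theorem 3.

**Remark** In the finite-alphabet model of [1], $\delta$ and $\sigma$ are constants. With unit variances, Theorem 3 replaces $K\log^2n$ by $n\log^2n$, for every support. Some bound on the variances is needed, since a large enough diagonal makes any symmetric matrix positive semidefinite.

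## VI. Lower Bound

Independent noise on $d$ entries per row can have variance only about $1/d$ before positivity fails. Wishart noise can be much larger, but it has low rank, and Section IV shows that it can be cancelled. We therefore superimpose Wishart matrices of all dyadic ranks, on randomly placed blocks. The random placement matters. On known blocks of size $d$, the multilevel algorithm costs only $\mathcal O(Lnd^{1/3}\epsilon^{-4/3})$ measurements, whereas our target is $n\sqrt d/\epsilon$.

Fix an $\epsilon$-accurate linear scheme with $m$ measurements, and let $T=\lceil CL^3\rceil$. We will choose powers of two $d\ge2$ and $\nu\le n$ such that
$$\nu\le m,\qquad CLm\le\nu d,\qquad 200T\nu d\le\min\{K,\nu^2\}.\tag{5}$$
For $X\in\mathbb R^{\nu\times\nu}$, let $X^\circ$ be $X+X^T$ with its diagonal set to zero, padded with zeros to size $n\times n$. Put $\phi(X)=\mathcal A(X^\circ)$ and $\phi_{ij}=\phi(e_ie_j^T)$. Then $\phi_{ij}=\phi_{ji}$ and $\phi_{ii}=0$.

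Let $\pi$ be a partition of $[\nu]$ into blocks of size $d$. Write $i\sim j$ if $i$ and $j$ share a block, and let $\mathcal M_\pi$ be the space of matrices supported on such pairs. A *block Wishart matrix of order $k$* is the orthogonal projection of $UU^T/k$ onto $\mathcal M_\pi$, where $U\in\mathbb R^{\nu\times k}$ is standard Gaussian. Let $\mathcal K$ be the set of powers of two in $[1,n^2]$. A *layer* is
$$N_\pi=\frac1nG+\sum_{l=1}^L\sum_{k\in\mathcal K}W_{l,k},\tag{6}$$
where $G$ is standard Gaussian in $\mathcal M_\pi$, each $W_{l,k}$ is block Wishart of order $k$, and all terms are independent.

We measure how well noise hides a shift by its Fisher information. A *score* of a random vector $Y\in\mathbb R^m$ in direction $h$ is a square-integrable variable $s$ such that
$$\mathbb E[h\cdot\nabla f(Y)]=\mathbb E[sf(Y)]$$
for all bounded $C^1$ functions $f$ with bounded gradient. If one exists, then $s_Y(h)=\mathbb E[s\mid Y]$ is the unique score that is a function of $Y$. It is centered, is linear in $h$, and has the least second moment among scores. Let $J_Y(h)=\mathbb Es_Y(h)^2$, or $\infty$ if there is no score. The following facts are standard, and (b) is a form of Stam's inequality [13].

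*Lemma 3:*

(a) The total variation distance between $Y$ and $Y+h$ is at most $\sqrt{J_Y(h)}$. Consequently, $\sqrt{J_Y}$ is a Euclidean norm on the subspace where it is finite.

(b) For independent $Y$ and $Z$, we have $J_{Y+Z}(h+h')\le J_Y(h)+J_Z(h')$. In particular, $J_{Y+Z}\le J_Y$.

(c) For a standard Gaussian vector $g$ and a matrix $\Phi$, we have $J_{\Phi g}(\Phi x)\le\|x\|^2$.

*Proof:* For (a), $|f|\le1$ implies $|\frac{d}{dt}\mathbb Ef(Y+th)|\le\sqrt{J_Y(h)}$, and no probability law is invariant under a non-zero shift. For (b), $s_Y(h)+s_Z(h')$ is a score. For (c), $g\cdot x$ is a score. ∎

In the next two lemmas, $\mathcal A$ is fixed and (5) holds. Fisher information is always computed with the partitions held fixed. The first lemma says that a layer hides all perturbations of its blocks, except those with columns in a few costly directions.

*Lemma 4:* For every $\pi$, there is a positive definite $B\in\mathcal M_\pi$ with $\operatorname{tr}B\le\rho:=CL^2m$ such that $Y=\phi(N_\pi)$ satisfies
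$$J_Y(\phi(M))\le\operatorname{tr}(M^TBM)\qquad\text{for all }M\in\mathcal M_\pi.\tag{7}$$

*Proof:* See Appendix A. ∎

The second lemma says that, whatever these directions are, a fresh random layer helps to hide a typical pair. Let
$$\theta=CL\rho\,(\sqrt m+m/d)/\nu^2.\tag{8}$$
For a symmetric set $E\subseteq[\nu]^2$, define
$$F(Y)=\frac1{\nu^2}\sum_{(i,j)\in E}\log\Big(1+\frac{J_Y(\phi_{ij})}\theta\Big),\qquad a(Y)=\frac1{\nu^2}\sum_{(i,j)\in E}\frac{J_Y(\phi_{ij})}{\theta+J_Y(\phi_{ij})}.$$

*Lemma 5:* Suppose that $F(Y)<\infty$ and $a(Y)\ge0.01$. For a uniform partition $\pi$ and a layer independent of $Y$,
$$\mathbb E_\pi F(Y+\phi(N_\pi))\le F(Y)-c/L^2.$$

*Proof:* See Appendix B. ∎

### A. Analysis of the Hard Instance

Draw, independently, uniform pairs $(i,j),(i_1,j_1),\dots,(i_{200m},j_{200m})$ in $[\nu]^2$, standard Gaussians $g_s$, and $T$ layers on uniform partitions. Set
$$N_0=\frac1n\sum_sg_se_{i_s}e_{j_s}^T,\qquad N=N_0+N_{\pi_1}+\dots+N_{\pi_T}.$$
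The number of Wishart terms in $N$ is $D=TL|\mathcal K|=\mathcal O(L^5)$. With $\alpha=1/(32D+8)$, define
$$\Sigma_0=\mathrm{Id}+\alpha N^\circ,\qquad\Sigma_1=\Sigma_0+3\epsilon(e_ie_j^T)^\circ.$$

We first check that these are valid inputs. By (5), both have at most $K$ non-zero entries above the diagonal. With probability at least $0.99$, we have $i\ne j$ and $N^\circ_{ij}=0$. Also by (5), the Gaussian part of $N$ has expected squared Frobenius norm at most $0.01$, so its norm is at most one with probability at least $0.99$.

The Wishart part is positive semidefinite. Since $\mathbb Ee^{\chi_k^2/(4k)}\le\sqrt2$, its diagonal entries are all at most $4D$, except with probability $\nu e^{-D/2}\le0.01$. On these events $\alpha N^\circ\succeq-\mathrm{Id}/4$. Hence, with probability at least $0.97$, both matrices lie in $\mathcal C(n,K)$ and their $(i,j)$ entries are $0$ and $3\epsilon$. It follows that the probabilities of the event $\hat\Sigma_{ij}>3\epsilon/2$ under the two inputs differ by at least $1/3-0.06>0.27$.

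We next bound this difference from above. Let $Y_t=\phi(N_0+N_{\pi_1}+\dots+N_{\pi_t})$, with its law taken conditionally on $\mathcal A$, the pairs and the partitions. Let $E$ be the set of pairs $(i',j')$ with $J_{Y_0}(\phi_{i'j'})\le n^2$.

Consider the matrix with columns $\phi_{i_1j_1},\dots,\phi_{i_{200m}j_{200m}},\phi_{ij}$. Let $z$ be the last diagonal entry of the orthogonal projection onto its kernel. The columns are exchangeable and have rank at most $m$, so $\mathbb E(1-z)\le1/200$. When $z\ge1/2$, the last column of the projection expresses $\phi_{ij}$ through the other columns, with squared coefficient norm $(z-z^2)/z^2\le1$. By Lemma 3(c), $\Pr((i,j)\in E)\ge0.99$.

Now $F(Y_0)\le CL$, and both $F(Y_t)$ and $a(Y_t)$ are non-negative and non-increasing. Summing Lemma 5 over the layers gives
$$\frac{cT}{L^2}\Pr(a(Y_T)\ge0.01)\le CL.$$
By the choice of $T$, this probability is at most $0.01$. If $a(Y_T)<0.01$, at most $0.02\nu^2$ pairs of $E$ have Fisher information above $\theta$. Altogether, $J_{Y_T}(\phi_{ij})\le\theta$ with probability at least $0.96$.

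The two observations are $\mathcal A(\mathrm{Id})+\alpha Y_T$ and its shift by $3\epsilon\phi_{ij}$. Lemma 3(a) therefore gives $0.27\le0.04+3\epsilon\sqrt\theta/\alpha$, so
$$\frac{\epsilon^2m(\sqrt m+m/d)}{\nu^2}\ge cL^{-13}.\tag{9}$$

It remains to choose the parameters. Suppose that a scheme uses at most $\mu/L^{50}$ measurements. At least one is necessary, so $\mu\ge L^{50}$. Pad the scheme to $m=\lfloor\mu/L^{20}\rfloor\ge L^{30}$ measurements. Let $\nu$ be the largest power of two not exceeding $\min\{m,n\}$, and let $d$ be the largest power of two allowed by the last condition in (5). Since $\min\{K,\nu^2\}\ge cL^{20}m$, we have $\nu d\ge cL^{17}m$. Thus $d\ge cL^{17}$ and (5) holds.

If $m\le n$, the left side of (9) is at most $4(m^{-1/2}+1/d)\le CL^{-15}$. If $m>n$, then $\nu\ge n/2$ and $\nu d\ge cK/L^3$, so by (1) it is at most
$$C\Big(\frac{\epsilon^2m^{3/2}}{n^2}+\frac{L^3\epsilon^2m^2}{nK}\Big)\le CL^{-30}.$$
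Both cases contradict (9). This proves Theorem 2.

## VII. Conclusion

Up to polylogarithmic factors, positive semidefiniteness reduces the cost of estimating a sparse correlation matrix exactly when $K$ exceeds $n/\epsilon^2$. The cost then grows as $\sqrt K$ until it saturates at $(n/\epsilon)^{4/3}$. We have not optimized the logarithms, and the power lost in Theorem 2 is large. Our decoders are polynomial rather than near-linear as in [1], and the lower bound does not cover adaptive measurements.

## Appendix

### A. Proof of Lemma 4

Say that a positive definite $B\in\mathcal M_\pi$ *controls* $Y$ if (7) holds. By Lemma 3(c), $n^2\mathrm{Id}$ controls $\phi(G/n)$, and it remains a control when independent terms are added. We add the $L$ inner sums of (6) one at a time, improving the control each time.

Let $Y$ be the image under $\phi$ of the current partial sum, and let $B$ control it. Write $\langle\cdot,\cdot\rangle_Y$ for the inner product of $J_Y$. Define a positive semidefinite $S\in\mathcal M_\pi$ by
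$$S_{ii'}=\sum_{j\sim i}\langle\phi_{ij},\phi_{i'j}\rangle_Y\qquad(i\sim i').$$
For $x$ supported on one block, $x^TSx=\sum_jJ_Y(\phi(xe_j^T))$, with $j$ ranging over that block. In particular, $\|S\|\le n^3$.

The quadratic form $X\mapsto J_Y(\phi(B^{-1/2}X))$ on $\mathcal M_\pi$ is at most $\|X\|_F^2$ and has rank at most $m$. Its trace is $\operatorname{tr}(B^{-1}S)$, which is therefore at most $m$. By Cauchy–Schwarz,
$$\operatorname{tr}S^{1/2}\le\sqrt{\operatorname{tr}B\cdot\operatorname{tr}(B^{-1}S)}\le\sqrt{m\operatorname{tr}B}.\tag{10}$$

Let $W$ be an independent block Wishart matrix of order $k$, generated by $U$. We claim that for all $M\in\mathcal M_\pi$,
$$J_{Y+\phi(W)}(\phi(M))\le\frac k2\|M\|_F^2+\frac2k\operatorname{tr}(M^TSM).\tag{11}$$
Split $\phi(M)=\phi(MW)+\phi(M(\mathrm{Id}-W))$. The first term is the derivative of $\phi(W)$ along the vector field $U\mapsto MU/2$. We apply Gaussian integration by parts to it. To the second term we apply the score identity of $Y$, conditionally on $U$. This shows that $s_1+s_2$ is a score of $Y+\phi(W)$ in direction $\phi(M)$, where
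$$s_1=\tfrac12\big(\operatorname{tr}(U^TMU)-k\operatorname{tr}M\big),\qquad s_2=s_Y\big(\phi(M(\mathrm{Id}-W))\big).$$
We have $\mathbb Es_1^2\le k\|M\|_F^2/2$ and $\mathbb E[s_2\mid U]=0$. For $i\sim j$ and $i'\sim j'$, the covariance of $W_{ij}$ and $W_{i'j'}$ is $(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})/k$. With $z_{ij}=\phi(Me_ie_j^T)$, this gives
$$\mathbb Es_2^2=\frac1k\sum_{i\sim j}\langle z_{ij},z_{ij}+z_{ji}\rangle_Y\le\frac2k\sum_{i\sim j}J_Y(z_{ij})=\frac2k\operatorname{tr}(M^TSM),$$
and (11) follows.

Now let $Y'=Y+\sum_{k\in\mathcal K}\phi(W_{l,k})$. The eigenvalues of $(\mathrm{Id}+S)^{1/2}$ lie in $[1,n^2]$. Let $P_k\in\mathcal M_\pi$ be its spectral projection for $[k,2k)$. By (11) and Lemma 3(b),
$$J_{Y'}(\phi(P_kM))\le9k\|P_kM\|_F^2.$$
Since $M=\sum_kP_kM$ and $|\mathcal K|\le3L$, the triangle inequality and Cauchy–Schwarz show that $B'=27L(\mathrm{Id}+S)^{1/2}$ controls $Y'$. By (10) and $\nu\le m$,
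$$\operatorname{tr}B'\le27L\big(\nu+\sqrt{m\operatorname{tr}B}\big)\le\tfrac18\operatorname{tr}B+CL^2m.$$
The initial trace is at most $n^3\le8^L$. After $L$ steps it is $\mathcal O(L^2m)$. ∎

### B. Proof of Lemma 5

We work in the subspace of $\mathbb R^m$ where $J_Y$ is finite, with norms and transposes taken in the inner product of $J_Y$. Put $w_{ij}=(\theta+J_Y(\phi_{ij}))^{-1/2}$ on $E$, and $w_{ij}=0$ elsewhere. Let
$$\psi_{ij}=w_{ij}\phi_{ij},\qquad A=\nu^{-2}\sum_{i,j}\psi_{ij}\psi_{ij}^T.$$
Then $\|\psi_{ij}\|\le1$ and $\operatorname{tr}A=a(Y)\ge0.01$. Since $m\le n^2$, there is an $r\le m$ such that the $r$-th largest eigenvalue $\lambda$ of $A$ satisfies
$$r\lambda\ge c/L,\qquad\text{and hence}\qquad1/\lambda\le CLm.\tag{12}$$
Let $Q$ take the coordinates along the top $r$ eigenvectors and divide each by the square root of its eigenvalue. The vectors $\chi_{ij}=Q\psi_{ij}\in\mathbb R^r$ satisfy $\|\chi_{ij}\|^2\le1/\lambda$ and $\nu^{-2}\sum\chi_{ij}\chi_{ij}^T=\mathrm{Id}$. Moreover, $A\succeq\lambda^2Q^TQ$.

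*Step 1: a constant part of the energy is spread out within columns.* This is a square-root gain from using both rows and columns, similar in spirit to [14]. Let $A_j=\nu^{-1}\sum_i\chi_{ij}\chi_{ij}^T$, and let $P_j$ be its spectral projection for eigenvalues above $\tau=2/\sqrt\lambda$. Put $\xi_{ij}=(\mathrm{Id}-P_j)\chi_{ij}$. Since $\chi_{ij}=\chi_{ji}$,
$$\chi_{ij}=\xi_{ji}+P_i\xi_{ij}+P_iP_j\chi_{ij}.$$
The last term has squared norm at most $\operatorname{tr}(P_iP_j)/\lambda\le\operatorname{tr}(A_iA_j)/4$, whose average over $i,j$ is $r/4$. The average of $\|\chi_{ij}\|^2$ is $r$. The triangle inequality in mean square gives
$$\nu^{-2}\sum_{i,j}\|\xi_{ij}\|^2\ge r/16.\tag{13}$$

*Step 2: a subspace of shifts that the layer hides.* Nothing so far depends on $\pi$. Two distinct indices share a block with probability $p=(d-1)/(\nu-1)$. Let $\kappa=p\nu^2\ge\nu(d-1)$. By (5) and (12), $\kappa\lambda\ge1$. On $\mathcal M_\pi$, with the Frobenius inner product, define
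$$\Psi X=\kappa^{-1/2}\sum_{i,j}X_{ij}\psi_{ij}=\kappa^{-1/2}\phi(w\odot X).$$
Since $\psi_{ii}=0$, we have $\|\Psi\|_F\le1$.

Take $B$ from Lemma 4, and let $H$ be the span of its eigenvectors with eigenvalues above $\theta\kappa/r$. Then $H$ is a direct sum over the blocks, and $\dim H\le\rho r/(\theta\kappa)$. Let $\mathcal V_1$ consist of those $X\in\mathcal M_\pi$ for which every column of $w\odot X$ is orthogonal to $H$. Each block has $d$ columns, so
$$\operatorname{codim}\mathcal V_1\le d\dim H\le2\rho r/(\theta\nu).$$
Since $w_{ij}^2\le1/\theta$, inequality (7) gives
$$J_{\phi(N_\pi)}(\Psi X)\le\|X\|_F^2/r\qquad(X\in\mathcal V_1).\tag{14}$$

Put $\beta=2^{14}/r$. Let $\mathcal V_2$ consist of the elements of $\mathcal V_1$ orthogonal to all eigenvectors of $\Psi^T\Psi$ with eigenvalues above $\beta$. Its codimension in $\mathcal V_1$ is at most $1/\beta$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $\mathcal V_1,\mathcal V_2$.

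*Step 3: this subspace retains enough energy.* We show that
$$\mathbb E_\pi\|Q\Psi\Pi_2\|_F^2\ge r/32.\tag{15}$$
Define $\Xi X=\kappa^{-1/2}(\sum_iX_{ij}\xi_{ij})_{j\in[\nu]}\in(\mathbb R^r)^\nu$. The space $\mathcal V_1$ has an orthonormal basis of matrices with one non-zero column each, and these satisfy $\|\Xi X\|\le\|Q\Psi X\|$. Hence $\|Q\Psi\Pi_1\|_F\ge\|\Xi\Pi_1\|_F$.

For any linear map $\Phi$ and any orthogonal projection $\Pi$ of rank $t$, we have $\|\Phi\Pi\|_F^2\le\sqrt t\,\|\Phi^T\Phi\|_F$. Applying this to $\mathrm{Id}-\Pi_1$ and $\Pi_1-\Pi_2$ gives
$$\|Q\Psi\Pi_2\|_F^2\ge\|\Xi\|_F^2-\sqrt{\frac{2\rho r}{\theta\nu}}\,\|\Xi^T\Xi\|_F-\frac1{\sqrt\beta}\|(Q\Psi)^TQ\Psi\|_F.\tag{16}$$
The right side no longer involves $H$. By (13), $\mathbb E_\pi\|\Xi\|_F^2\ge r/16$.

Two distinct unordered pairs both lie within blocks with probability at most $p^2$ if they share an index, and at most $2p^2$ otherwise. We also have
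$$\sum_{j,i,i'}\langle\xi_{ij},\xi_{i'j}\rangle^2=\nu^2\sum_j\|(\mathrm{Id}-P_j)A_j\|_F^2\le\nu^3\tau r,$$
$$\sum_{i,j,i',j'}\langle\chi_{ij},\chi_{i'j'}\rangle^2=\nu^4r,\qquad\sum_{i,j}\|\xi_{ij}\|^4\le\sum_{i,j}\|\chi_{ij}\|^4\le\nu^2r/\lambda.$$
Separating equal pairs from distinct pairs yields
$$\mathbb E_\pi\|\Xi^T\Xi\|_F^2\le r\Big(\frac\tau\nu+\frac1{\kappa\lambda}\Big),\qquad\mathbb E_\pi\|(Q\Psi)^TQ\Psi\|_F^2\le2r+\frac{2r}{\kappa\lambda}\le4r.$$
Thus the last term of (16) has expectation at most $r/64$. The middle term has expectation at most
$$r\sqrt{\frac{2\rho}{\theta\nu^2}\Big(\tau+\frac2{d\lambda}\Big)},$$
which is at most $r/64$ by (12) and the choice (8) of $\theta$. This proves (15).

*Step 4: the potential decreases.* Let $\Gamma=\Psi\Pi_2\Psi^T$, so that $0\preceq\Gamma\preceq\beta\,\mathrm{Id}$. Let $Y'=Y+\phi(N_\pi)$. For a vector $h$, apply Lemma 3(b) and (14) with $X=\Pi_2\Psi^Th/(2\beta)$. Since $1/r\le\beta$,
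$$J_{Y'}(h)\le\Big\|h-\frac{\Gamma h}{2\beta}\Big\|^2+\frac{h^T\Gamma h}{4\beta^2r}\le J_Y(h)-\frac{h^T\Gamma h}{2\beta}.$$
By concavity of the logarithm,
$$F(Y)-F(Y')\ge\frac1{\nu^2}\sum_{i,j}\big(J_Y(\psi_{ij})-J_{Y'}(\psi_{ij})\big)\ge\frac{\operatorname{tr}(A\Gamma)}{2\beta}\ge\frac{\lambda^2}{2\beta}\|Q\Psi\Pi_2\|_F^2.$$
By (15) and (12), the expectation of the right side is at least $2^{-20}(r\lambda)^2\ge c/L^2$. ∎
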